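# How Many Variables Must Stay Binary in the Complete Set Packing Problem?

Claude

*Autonomous unpublished manuscript*

The complete set packing problem (CSPP) on $n$ objects has a binary variable for every non-empty subset. Nguyen (2014) bounds its optimal value by keeping a few of these variables binary, chosen after looking at the payoffs, and relaxing the others. We ask how good this bound is in the worst case when the best $k$ variables are kept. Let $b$ be the largest integer such that at most $k$ non-empty subsets have size at most $b$, and fix $\epsilon>0$. We show that, as $n\to\infty$, the worst-case ratio between the bound and the optimum is asymptotic to $n/\sqrt{n+b^2}$ for $k\le(1/4-\epsilon)2^n$, and tends to $3/2$ for $(1/4+\epsilon)2^n\le k\le(1/2-\epsilon)2^n$. The ratio equals one precisely when $k\ge 2^{n-1}-n$. When $b$ is of order $\sqrt n$, collecting the supports of successive LP solutions attains the optimal ratio asymptotically. If the variables must be chosen before the payoffs are seen, the ratio is asymptotic to $n/\max\{\sqrt n,b\}$ for $k\le(1/2-\epsilon)2^n$.

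*Key words:* Set Packing Problem; Mixed-Integer Relaxation; Integrality Gap; Intersecting Families; Quorum Systems.

## 1. Introduction and Literature Review

### 1.1. The Complete Set Packing Problem (CSPP)

Let $\mathcal N=\{1,\dots,n\}$ be a set of $n\ge 2$ objects, and let each non-empty $S\subseteq\mathcal N$ have a payoff $v(S)\ge0$, not all payoffs being zero. The CSPP asks for pairwise disjoint subsets of maximum total payoff $f^*_{IP}$. It models winner determination in combinatorial auctions and coalition structure generation in cooperative games.

A *fractional packing* is a vector $\boldsymbol x\ge0$, indexed by the non-empty subsets, with $\sum_{S\ni j}x_S\le1$ for every object $j$. The *mass* of a family of subsets is the sum of its entries $x_S$. Adding the $n$ constraints shows that the subsets of size at least $s$ have mass at most $n/s$. For $\boldsymbol y\in\mathbb R^n$ we write $y(S)=\sum_{j\in S}y_j$.

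### 1.2. The MIP Relaxation and Its Gap

Nguyen [11] divides the subsets into two families $\mathcal I$ and $\mathcal J$ and develops an algorithm for the upper bound

$$f^*_{MIP}(\mathcal I)=\max\{\boldsymbol v^t\boldsymbol x:\ \boldsymbol x\text{ is a fractional packing},\ x_S\in\{0,1\}\ \forall S\in\mathcal I\}.$$

Nguyen takes about $n$ subsets for $\mathcal I$, suggested by the LP solution, and shows that the bound is at least as tight as the LP bound. This leaves a natural question: how much does a budget of $k$ binary variables guarantee? We study

$$\gamma(n,k)=\sup_{\boldsymbol v}\ \min_{|\mathcal I|\le k}\frac{f^*_{MIP}(\mathcal I)}{f^*_{IP}},\qquad \bar\gamma(n,k)=\min_{|\mathcal I|\le k}\ \sup_{\boldsymbol v}\frac{f^*_{MIP}(\mathcal I)}{f^*_{IP}}.$$

The first quantity allows any rule for choosing $\mathcal I$ from the payoffs, while the second fixes $\mathcal I$ in advance. Both are non-increasing in $k$, and $\gamma\le\bar\gamma$.

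Throughout, $b=b(n,k)$ is the largest integer $b\le n$ with $\sum_{i=1}^b\binom ni\le k$. Standard binomial estimates give

$$k+1=n^{(\beta/2+o(1))\sqrt n}\quad\text{whenever}\quad b/\sqrt n\to\beta\in[0,\infty).\tag{1}$$

Let $f^*_{IP}(\mathcal I)$ be the best payoff of a packing drawn from $\mathcal I$, and let $f^*_{LP}(\mathcal J)$ be that of a fractional packing supported on $\mathcal J$. Then

$$f^*_{LP}(\mathcal J)\le f^*_{MIP}(\mathcal I)\le f^*_{IP}(\mathcal I)+f^*_{LP}(\mathcal J).\tag{2}$$

### 1.3. Integrality Gaps and the Number of Integer Variables

The case $k=0$ is known from cooperative game theory. Bachrach et al. [2] show that every non-negative superadditive game $v$ has a vector $\boldsymbol y\ge0$ with $y(S)\ge v(S)$ for all $S$ and $y(\mathcal N)\le\sqrt n\,v(\mathcal N)$. They also show that projective planes make this asymptotically tight. Chan and Lau [4] analyse LP relaxations of set packing when the subsets have bounded size.

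Hildebrand et al. [6], Cevallos et al. [3] and Schade et al. [16] bound the number of integer variables in small formulations of problems such as matching and stable set. Paat et al. [12] study how many integrality constraints recover the integer hull of a polyhedron. In these works the integer variables do not depend on the objective. We are not aware of earlier work on $\gamma(n,k)$ for $k>0$.

### 1.4. Intersecting Families and Quorum Systems

A family is *intersecting* if any two of its members meet. Naor and Wool [10] study such families as quorum systems and relate their load to fractional packings. Peleg and Wool [13] introduce the crumbling walls that we use in subsection 3.3.

Ellis et al. [5] and Ihringer and Kupavskii [7] construct large intersecting families with equal degrees by adding objects to the lines of a projective plane. Kupavskii and Zakharov [8] bound the size of such families by their method of spread approximation, which builds on Alweiss et al. [1]. We use their decomposition in subsection 2.2, where the payoffs are arbitrary and an optimal packing may contain many subsets.

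### 1.5. Contributions

We obtain the following results, where $\epsilon>0$ is fixed and $n\to\infty$.

1. For $k\le(1/4-\epsilon)2^n$ we show that $\gamma(n,k)\sim n/\sqrt{n+b^2}$. In particular, $n^{o(\sqrt n)}$ binary variables leave the worst-case gap at $(1-o(1))\sqrt n$, however they are chosen.

2. We prove a rounding theorem for fractional packings with small entries. It implies that repeating Nguyen's selection rule attains $\gamma(n,k)$ asymptotically when $b$ is of order $\sqrt n$.

3. We show that the gap falls from $2$ to $1$ in two jumps. It tends to $3/2$ for $(1/4+\epsilon)2^n\le k\le(1/2-\epsilon)2^n$, and it equals $1$ if and only if $k\ge2^{n-1}-n$.

4. For $k\le(1/2-\epsilon)2^n$ we show that $\bar\gamma(n,k)\sim n/\max\{\sqrt n,b\}$. In this range, seeing the payoffs improves the guarantee by a factor of at most $\sqrt2+o(1)$, with equality when $b\sim\sqrt n$.

Section 2 gives the rules for choosing $\mathcal I$, and Section 3 constructs the matching instances. Section 4 combines them into the main theorems, and Section 5 concludes.

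## 2. Choosing the Binary Variables (Upper Bounds on the Gap)

### 2.1. Keeping the Small Subsets Binary

The simplest rule ignores the payoffs.

**LEMMA 1.** *If $b<n$, then $\bar\gamma(n,k)\le n/\max\{\sqrt n,\,b+1\}$.*

*Proof.* Apply the result of Bachrach et al. [2] to the superadditive game that assigns to $S$ the best payoff of a packing inside $S$. By weak duality, every fractional packing has payoff at most $\sqrt n f^*_{IP}$.

For the other bound, let $\mathcal I$ consist of the subsets of size at most $b$. A feasible solution consists of a packing from $\mathcal I$, with payoff $u$ say, and a fractional packing of mass at most $n/(b+1)$ on the remaining objects. Each subset in the latter has payoff at most $f^*_{IP}-u$. The total is at most $u+\frac n{b+1}(f^*_{IP}-u)\le\frac n{b+1}f^*_{IP}$. □

### 2.2. Rounding Fractional Packings with Small Entries

To improve on Lemma 1, we show that a fractional packing is easier to round when it is distributed over very many subsets.

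A random set $\mathbf P\subseteq\mathcal N$ is *$R$-spread* if $\Pr[Z\subseteq\mathbf P]\le R^{-|Z|}$ for every $Z$. We use the spread lemma of Alweiss et al. [1], in the form due to Tao that is stated in [8, Theorem 4]. If $W$ contains each object independently with probability $m\sigma$, then $W$ contains a possible value of $\mathbf P$ with probability at least $1-(5/\log_2(R\sigma))^m\,\mathbb E|\mathbf P|$. Taking $m=\lceil2\log_2n\rceil$ and $\sigma=1/(Lm)$ gives the following.

> **(S)** If $R\ge2^{10}L\lceil2\log_2n\rceil$ and $W$ contains each object independently with probability $1/L$, then $W$ contains a possible value of $\mathbf P$ with probability at least $1-1/n$.

**THEOREM 1.** *Fix $\beta>0$. If $\boldsymbol x$ is a fractional packing with $x_S\le n^{-\beta\sqrt n/2}$ for all $S$, then*

$$\boldsymbol v^t\boldsymbol x\le(1+o(1))\sqrt{\frac n{1+\beta^2}}\;f^*_{IP},$$

*uniformly in $\boldsymbol x$ and $\boldsymbol v$.*

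*Proof.* Scale the payoffs so that $f^*_{IP}=1$, and hence $v(S)\le1$ for all $S$. Fix $0<\epsilon<\min\{1,\beta\}$, let $n$ be large, and put

$$\alpha=\beta-\epsilon,\qquad\rho=\sqrt{n/(1+\alpha^2)},\qquad R=(\ln n)^2.$$

We consider only subsets in the support of $\boldsymbol x$.

*Step 1: kernels and petals.* Discard the subsets of size above $\sqrt n/\epsilon$, whose mass is at most $\epsilon\sqrt n$. Next, following [8], repeat the following while the unprocessed subsets have mass $m\ge1$. Choose an inclusion-maximal $K$, possibly empty, such that the unprocessed subsets containing $K$ have mass at least $R^{-|K|}m$. Set these subsets aside as a *class*. Each member $S$ has *kernel* $K(S)=K$ and *petal* $P(S)=S\setminus K$.

By maximality, the petal of a member drawn with probability proportional to $x_S$ is $R$-spread. Since $|K|\le\sqrt n/\epsilon$, each class has mass at least $R^{-\sqrt n/\epsilon}=n^{-o(\sqrt n)}$. At most $n^{(\alpha/2+o(1))\sqrt n}$ of its members have $|P(S)|<\alpha\sqrt n$. By the hypothesis on $\boldsymbol x$, these carry at most a fraction $1/n$ of its mass.

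Discard these members, which have total mass at most one, and also the subsets left unprocessed. Let $\boldsymbol x'$ be what remains and let $X$ be its mass. The petals in each class are now $(R/2)$-spread and have size at least $\alpha\sqrt n$. Moreover,

$$\boldsymbol v^t\boldsymbol x\le\boldsymbol v^t\boldsymbol x'+\epsilon\sqrt n+2,\qquad X\le\sqrt n/\alpha.\tag{3}$$

We will show that

$$\boldsymbol v^t\boldsymbol x'\le(1+2\epsilon)\rho+2\epsilon X.\tag{4}$$

Together with (3), this proves the theorem on letting $\epsilon\to0$. Inequality (4) is immediate if $X\le\rho$, so assume $X>\rho$.

*Step 2: ordering the subsets.* Say that $S$ and $T$, possibly equal, *conflict* if one of them meets the kernel of the other. We claim that every non-empty subfamily $\mathcal H$ has a member that conflicts with mass at most $\rho$ in $\mathcal H$.

Let $h$ be the mass of $\mathcal H$. We may assume $h>\rho$. Let $\ell_j\le1$ be the mass of the members containing $j$, and let $\pi_j$ be the mass of those whose petal contains $j$. Then $\sum_j\pi_j\ge\alpha\sqrt n\,h$. Two subsets conflict exactly when they share an object that is not in both petals. The Cauchy–Schwarz inequality therefore gives

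$$\sum_{(S,T)\in\mathcal H^2\text{ in conflict}}x_Sx_T\le\sum_j(\ell_j^2-\pi_j^2)\le n-\alpha^2h^2\le n-\alpha^2\rho^2=\rho^2\le\rho h.$$

The claim follows by averaging. As in the ordering argument of [4], we repeatedly remove such a member and place it after all those that remain. This gives a linear order $\preceq$ in which each $S$ conflicts with mass at most $\rho$ among the subsets $T\preceq S$.

*Step 3: sampling and colouring.* Let $p=\rho/X$. Since $p\ge\alpha/\sqrt{1+\alpha^2}$, there is an integer $L$, depending only on $\beta$ and $\epsilon$, with $pL\ge\epsilon^{-3}$. Draw $S_1,\dots,S_L$ independently from the distribution $\boldsymbol x'/X$.

Call an index $i$ *crowded* if $S_i$ conflicts with more than $(1+\epsilon)pL$ other samples $S_{i'}\preceq S_i$. Given $S_i$, the number of such samples has mean and variance at most $pL$. By Chebyshev's inequality, $i$ is crowded with probability at most $\epsilon$.

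Let $\delta=\epsilon2^{-L}$. For $A\subseteq\{1,\dots,L\}\setminus\{i\}$, put $K_A=\bigcup_{i'\in A}K(S_{i'})$ and

$$\mathcal E(i,A)=\{T\text{ in the class of }S_i:\ T\cap K_A=\emptyset,\ v(T)\ge v(S_i)\}.$$

Call $i$ *fragile* if, for some $A$, we have $S_i\cap K_A=\emptyset$ but $\mathcal E(i,A)$ carries less than a fraction $\delta$ of the mass of the class.

Fix $A$, the other samples, and the class of $S_i$. All values of $S_i$ that cause this event belong to the family $\mathcal E(i,A)$ defined by the least valuable of them. Their conditional probability is thus below $\delta$. Summing over $A$, the index $i$ is fragile with probability at most $\epsilon$.

Call the indices that are neither crowded nor fragile *good*. Their expected total payoff is at least $L(\boldsymbol v^t\boldsymbol x'/X-2\epsilon)$, and we fix a sample achieving this. Colour the good indices greedily in the order $\preceq$, breaking ties arbitrarily, so that conflicting samples receive different colours. This uses at most $(1+\epsilon)pL+1\le(1+2\epsilon)pL$ colours. Hence some set $C$ of good indices has no conflict between distinct indices and satisfies

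$$\sum_{i\in C}v(S_i)\ge\frac{\boldsymbol v^t\boldsymbol x'-2\epsilon X}{(1+2\epsilon)\rho}.\tag{5}$$

*Step 4: separating the petals.* For $i\in C$, the set $S_i$ avoids $K_{C\setminus\{i\}}$. Since $i$ is not fragile, $\mathcal E_i=\mathcal E(i,C\setminus\{i\})$ carries at least a fraction $\delta$ of the mass of its class. The petals in $\mathcal E_i$ are therefore $(\delta R/2)$-spread.

Assign each object independently and uniformly to one of $W_1,\dots,W_L$. By (S), with probability at least $1-L/n>0$, every $i\in C$ has some $T_i\in\mathcal E_i$ with $P(T_i)\subseteq W_i$. These petals are disjoint, and each $T_i$ avoids the kernels of the others. The $T_i$ thus form a packing, and

$$\sum_{i\in C}v(S_i)\le\sum_{i\in C}v(T_i)\le1.$$

Combining this with (5) proves (4). □

### 2.3. Finding the Binary Variables via Repeated LP Relaxation

Theorem 1 shows that the LP cannot have too many solutions of very high payoff with disjoint supports. This suggests applying Nguyen's rule repeatedly, as in Algorithm 1.

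> **Algorithm 1** Choosing the Binary Variables from Successive LP Solutions
>
> **Initialisation:** Set $\mathcal I=\emptyset$ and $T=\lfloor k/n\rfloor$.
>
> **for** $i=1,\dots,T$ **do**
>
> 1. Find a basic optimal solution $\boldsymbol x^{(i)}$ of the LP relaxation restricted to the subsets outside $\mathcal I$.
> 2. Add the support of $\boldsymbol x^{(i)}$ to $\mathcal I$.
>
> **end for**
>
> Return $\mathcal I$.

The resulting family provides both an upper bound and a packing that certifies its quality.

**LEMMA 2.** *If $b/\sqrt n\to\beta\in(0,\infty)$, then Algorithm 1 returns at most $k$ subsets and, uniformly in $\boldsymbol v$,*

$$f^*_{MIP}(\mathcal I)\le(1+o(1))\sqrt{\frac n{1+\beta^2}}\;f^*_{IP}(\mathcal I).$$

*Proof.* A basic solution has at most $n$ non-zero entries, so $|\mathcal I|\le k$. Let $\boldsymbol x$ be the average of the $\boldsymbol x^{(i)}$. Their supports are disjoint, so $x_S\le1/T$ for all $S$. Each is optimal over a family containing the final $\mathcal J$, so $\boldsymbol v^t\boldsymbol x\ge f^*_{LP}(\mathcal J)$.

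By (1), Theorem 1 applies to $\boldsymbol x$ with any fixed $\beta'\in(0,\beta)$. Applying it after setting the payoffs outside $\mathcal I$ to zero gives

$$f^*_{LP}(\mathcal J)\le(1+o(1))\sqrt{n/(1+\beta'^2)}\,f^*_{IP}(\mathcal I).$$

Now use (2) and let $\beta'\to\beta$. □

### 2.4. Keeping a Quarter of the Subsets Binary

Lemma 1 gives a gap of about $2$ once $k$ is a fixed fraction of $2^n$ below one half. Beyond one quarter, the payoffs allow a better choice.

**LEMMA 3.** *Fix $\epsilon>0$. If $k\ge(1/4+\epsilon)2^n$, then $\gamma(n,k)\le3/2+o(1)$.*

*Proof.* Let $f^*_{IP}=1$ and $\delta=n^{-1/3}$. Call $S$ *small* if $|S|<(1/2-\delta)n$. There are $o(2^n)$ small subsets. Call $S$ *rich* if it is not small and $v(S)>1/2$. The rich subsets form an intersecting family, so there are at most $2^{n-1}$ of them. By averaging, some object $j$ is missed by at most $(1/2+\delta)2^{n-1}$ rich subsets. Let $\mathcal I$ consist of these and the small subsets. Then $|\mathcal I|\le k$ for large $n$.

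Consider a feasible solution whose part in $\mathcal I$ has payoff $u$. Its part in $\mathcal J$ has mass at most $2/(1-2\delta)$. Within this part, the subsets containing $j$ have mass $m\le1$ and payoffs at most $1-u$. The others have payoffs at most $c=\min\{1/2,1-u\}$. Since $c\le1-u$, the total payoff is at most

$$u+m(1-u)+\Big(\frac2{1-2\delta}-m\Big)c\le1+\Big(\frac2{1-2\delta}-1\Big)c\le\frac32+o(1).\qquad\square$$

## 3. Worst-Case Instances (Lower Bounds on the Gap)

### 3.1. Instances from Projective Planes

Let $\mathbf S$ be a random non-empty subset whose possible values form an intersecting family. Suppose that $\Pr[j\in\mathbf S]\le d$ for every object $j$. Give payoff one to the possible values and zero to all other subsets. Setting $x_S=\Pr[\mathbf S=S]/d$ on $\mathcal J$ and $x_S=0$ on $\mathcal I$ shows that

$$f^*_{IP}=1,\qquad f^*_{MIP}(\mathcal I)\ge\Pr[\mathbf S\notin\mathcal I]/d.\tag{6}$$

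We first apply this to lines with added objects, as in [5].

**LEMMA 4.** *If $\limsup b/n<1/2$, then $\bar\gamma(n,k)\ge(1-o(1))\,n/\max\{\sqrt n,b\}$. If also $b/\sqrt n\to\infty$, then $\gamma(n,k)\ge(1-o(1))\,n/b$.*

*Proof.* Fix a small $\epsilon>0$ and let $s=\lceil(1+\epsilon)\max\{\sqrt n,b\}\rceil$. Then $\Lambda=\ln((n-s)/s)$ is bounded below by a positive constant. We have $k<n\binom n{b+1}$, and $\binom n{i+1}\ge e^\Lambda\binom ni$ for $i<s$. Hence

$$k\Big/\binom ns\le n\,e^{-(s-b-1)\Lambda}=o(1).\tag{7}$$

Take a prime $q\sim\sqrt n$ with $q^2+q+1\le n$, and place a projective plane of order $q$ on the objects. Let $\mathbf S$ consist of a uniformly random line and $s-q-1$ further objects chosen uniformly. Its values form an intersecting family, and

$$\Pr[j\in\mathbf S]\le\frac1q+\frac{s-q-1}{n-q-1}=(1+o(1))\frac sn.$$

A random relabelling of the objects makes $\mathbf S$ uniform among the subsets of size $s$. For any fixed $\mathcal I$ with $|\mathcal I|\le k$, inequality (7) thus gives a labelling with $\Pr[\mathbf S\in\mathcal I]=o(1)$.

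If $b/\sqrt n\to\infty$, each value of $\mathbf S$ has probability at most

$$\binom{n-q-1}{s-q-1}^{-1}\le\Big(\frac{2n}s\Big)^{q+1}\binom ns^{-1}=e^{O(q\Lambda)}\binom ns^{-1}.$$

Since $q=o(s-b)$, inequality (7) now gives $\Pr[\mathbf S\in\mathcal I]=o(1)$ for all such $\mathcal I$ under a single labelling. Both claims follow from (6) on letting $\epsilon\to0$. □

### 3.2. Instances from Steiner Systems

When $b$ is of order $\sqrt n$, the previous construction does not match Lemma 2, because the added objects play no part in making the family intersecting. We now make them do so. We use two published results, in which $\lambda\ge3$ is a fixed integer.

- Wilson [17] shows that, for every large $M\equiv1\pmod{\lambda(\lambda-1)}$, there is a *Steiner system* on $M$ points. This is a family of blocks of size $\lambda$ such that each pair of points lies in exactly one block.

- Pippenger and Spencer [14] consider $\lambda$-uniform hypergraphs in which all degrees are $(1+o(1))\Delta$, with $\Delta\to\infty$, and any two vertices lie in $o(\Delta)$ common edges. They show that the edges can be partitioned into $(1-o(1))\Delta$ covers of the vertex set.

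We obtain a well-spread random cover by thinning the hypergraph first. Sah et al. [15] use a similar device.

**LEMMA 5.** *If $b/\sqrt n\to\beta_0\in[0,\infty)$, then $\gamma(n,k)\ge(1-o(1))\sqrt{n/(1+\beta_0^2)}$.*

*Proof.* Fix $\beta>\beta_0$ and $\lambda\ge3$ with $(1-1/\lambda)\beta>\beta_0$. Choose $\theta\in(0,1)$ such that $p=(1-\theta)/2$ satisfies $p/\sqrt\theta=\beta$. Then

$$\sqrt\theta+\frac p{\sqrt\theta}=\frac{1+\theta}{2\sqrt\theta}=\sqrt{1+\beta^2}.\tag{8}$$

Take a Steiner system on $M=(\lambda-1)\sqrt{n/\theta}-O(1)$ points. It has $(1-1/\lambda+o(1))n/\theta$ blocks, and each point lies in $r\sim\sqrt{n/\theta}$ of them. Keep each block with probability $\theta$ and orient each pair of points uniformly, all independently.

For a point $i$, let $V_i$ consist of the points $u\ne i$ such that the block through $i$ and $u$ is not kept and the pair is oriented from $i$ to $u$. With probability $1-o(1)$, at most $n$ blocks are kept and the following hold uniformly.

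(a) For every $i$, we have $|V_i|\sim pM$.

(b) For all $u\ne i$, the number of kept blocks $B\ni u$ with $B\setminus\{u\}\subseteq V_i$ is asymptotic to $D=\theta p^{\lambda-1}r$.

(c) Every block is contained in $(1+o(1))p^\lambda M$ of the sets $V_i$.

Indeed, if $i\notin B$, the blocks joining $i$ to the points of $B$ are distinct and differ from $B$. The expectations are therefore as stated, and all are of order $M$. Each count depends only on the choices within $O(M)$ blocks: those through $i$ in (a), those through $i$ or $u$ in (b), and those meeting the given block in (c). Changing the choices within one block alters the count by $O(1)$. By the bounded differences inequality [9], a deviation of $M^{2/3}$ has probability $\exp(-\Omega(M^{1/3}))$, and a union bound applies.

Fix such an outcome and identify the kept blocks with distinct objects. Let $K_i$ be the set of kept blocks through $i$, which is non-empty by (b). Let $H_i$ be the hypergraph on $V_i$ formed by the kept blocks inside $V_i$. Its degrees are $(1+o(1))D$, and any two vertices lie in at most one edge.

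Let $\Delta=(\ln n)^2$, and retain each edge of $H_i$ independently with probability $\sigma=\Delta/D=n^{-1/2+o(1)}$. Condition on every degree being within a factor $1\pm(\ln n)^{-1/4}$ of its expectation. This event has probability $1-o(1)$ by Chernoff's inequality. Partition the retained edges into $(1-o(1))\Delta$ covers of $V_i$, and let $C_i$ be one of them, chosen uniformly. For every edge $B$ and every set of edges $Z$ of $H_i$,

$$\Pr[B\in C_i]\le\frac{1+o(1)}D,\qquad\Pr[C_i=Z]\le2\sigma^{|Z|}.\tag{9}$$

Let $\mathbf S=K_i\cup C_i$ for a uniformly random point $i$. Its values form an intersecting family. Two values with the same point $i$ share $K_i$. For distinct points $i$ and $u$, if the block through them is kept, it lies in $K_i\cap K_u$. Otherwise we may assume $u\in V_i$, and then $C_i$ contains a block of $K_u$.

By (c), (8) and (9), each object belongs to $\mathbf S$ with probability at most

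$$\frac\lambda M+(1+o(1))\frac{p^\lambda}D\le(1+o(1))\frac\lambda{\lambda-1}\sqrt{\frac{1+\beta^2}n}.$$

Since $i\notin V_i$, the sets $K_i$ and $C_i$ are disjoint, so $i$ and $\mathbf S$ determine $C_i$. Also, $|C_i|\ge|V_i|/\lambda\sim(1-1/\lambda)\beta\sqrt n$. By (9), each value of $\mathbf S$ has probability at most

$$n^{-((1-1/\lambda)\beta/2-o(1))\sqrt n}.$$

By (1) and the choice of $\lambda$, it follows that $\Pr[\mathbf S\in\mathcal I]=o(1)$ whenever $|\mathcal I|\le k$. Apply (6), and let $\lambda\to\infty$ and then $\beta\to\beta_0$. □

### 3.3. Instances from Crumbling Walls

The instances above use only solutions that vanish on $\mathcal I$. For the largest budgets we also select one subset $U$ integrally. It will collect about half of the optimal payoff while leaving room for a fractional packing of mass almost two.

A *wall* of width $w\ge2$ consists of $4^w$ ordered, disjoint rows of $w$ objects each. Following Peleg and Wool [13], a *quorum* consists of one whole row and one object from each earlier row. Any two quorums of a wall meet. Place $r$ disjoint walls in $\mathcal N$, and let $v(S)$ be the number of walls in which $S$ contains a quorum. Then $f^*_{IP}=r$.

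Let $\mathbf S$ be uniform among all subsets of $\mathcal N$. A row is *pure* if it lies inside $\mathbf S$ or outside $\mathbf S$. A wall is *won* if its first pure row lies inside $\mathbf S$, *lost* if that row lies outside, and *tied* if there is no pure row. A tie has probability $\tau=(1-2^{1-w})^{4^w}$, which tends to zero as $w\to\infty$. The other two outcomes are equally likely. The set $\mathbf S$ contains a quorum in every won wall.

The *record* of $\mathbf S$ lists the outcome of each wall. For each lost wall it also lists a quorum, made of the first pure row and an independent uniformly random object outside $\mathbf S$ from each earlier row.

**LEMMA 6.** *For every $\epsilon\in(0,1/2)$ there is $w_0$ such that the following holds for all $w\ge w_0$ and all $r$. If a record $t$ has no ties and $a$ wins, and $\Pr[\mathbf S\in\mathcal I\mid t]\le1/2-\epsilon$, then $f^*_{MIP}(\mathcal I)\ge r+(1-\epsilon)a$.*

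*Proof.* We may assume $a\ge1$, and we condition on $t$ throughout. We first couple $\mathbf S$ with a uniformly random subset $\mathbf S_0$ so that

$$\Pr[j\in\mathbf S\setminus\mathbf S_0]\le\eta\quad\text{for all }j,\tag{10}$$

where $\eta$ depends only on $w$ and tends to zero as $w\to\infty$. The walls remain independent, and the objects outside them remain uniform. We can therefore treat each wall separately.

In a won wall, complement the first pure row with probability $1/2$. This gives the uniform distribution conditioned on no tie. Then, with probability $\tau$, replace the result by a uniformly random tied pattern. The final pattern is uniform. A given row changes with probability at most $\tau+2^{1-w}/(1-\tau)$.

In a lost wall, the rows are independent. The rows after the first pure row are uniform. The pure row contains no object of $\mathbf S$, so any coupling satisfies (10) there.

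Consider an earlier row. Its recorded object is outside $\mathbf S$, and we put it in $\mathbf S_0$ according to an independent fair coin. Let $z$ be the number of objects of the row outside $\mathbf S$. By Bayes' rule, the pattern on the other $w-1$ objects has density

$$\frac{\mathbf 1[z<w]}{1-2^{1-w}}\cdot\frac w{2z}$$

with respect to the uniform distribution. Under that distribution, $z-1$ is binomial with parameters $w-1$ and $1/2$, so the density tends to one in probability. The total variation distance, which is the expectation of $(1-\text{density})_+$, therefore tends to zero. A maximal coupling in each such row completes the proof of (10).

Let $\mathcal J_t$ consist of the possible values of $\mathbf S$ outside $\mathcal I$. Suppose that it supports no fractional packing of mass $2-\epsilon$. By LP duality, there is $\boldsymbol y\ge0$ with $y(\mathcal N)<2-\epsilon$ and $y(S)\ge1$ for all $S\in\mathcal J_t$.

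By symmetry, $y(\mathbf S_0)\le y(\mathcal N)/2<1-\epsilon/2$ with probability at least $1/2$. By (10) and Markov's inequality, $y(\mathbf S\setminus\mathbf S_0)\ge\epsilon/2$ with probability at most $4\eta/\epsilon$, which is below $\epsilon$ for large $w$. Hence $\Pr[y(\mathbf S)\ge1]<1/2+\epsilon$. This contradicts $\Pr[\mathbf S\in\mathcal J_t]\ge1/2+\epsilon$.

So $\mathcal J_t$ supports a fractional packing of mass $2-\epsilon$. Its members have payoff at least $a$ and avoid the union $U$ of the recorded quorums. If $U\ne\emptyset$, set $x_U=1$ as well, which is allowed whether or not $U\in\mathcal I$. The total payoff is at least $(r-a)+(2-\epsilon)a$. □

We now apply this with one wall and with many walls.

**LEMMA 7.** *Fix $\epsilon>0$.*

*(i) If $k\le(1/4-\epsilon)2^n$, then $\gamma(n,k)\ge2-o(1)$.*

*(ii) If $k\le(1/2-\epsilon)2^n$, then $\gamma(n,k)\ge3/2-o(1)$ and $\bar\gamma(n,k)\ge2-o(1)$.*

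*Proof.* The hypotheses remain true when $\epsilon$ is decreased, so it suffices to prove the bounds with errors $O(\epsilon)$. Below, $r$ and $w$ depend only on $\epsilon$, so the walls fit in $\mathcal N$ for large $n$.

For (i), take $r=1$ and let $t$ be the record "won", which has probability $(1-\tau)/2$. For large $w$, every $\mathcal I$ with

$$\Pr[\mathbf S\in\mathcal I\text{ and the wall is won}]\le1/4-\epsilon\tag{11}$$

satisfies $\Pr[\mathbf S\in\mathcal I\mid t]\le1/2-\epsilon$. Lemma 6 then gives $f^*_{MIP}(\mathcal I)\ge2-\epsilon$. Condition (11) holds whenever $|\mathcal I|\le(1/4-\epsilon)2^n$.

For (ii), the number of wins $a$ is binomial with parameters $r$ and $(1-\tau)/2$. Let $G$ be the event that there is no tie and $a\ge(1/2-\epsilon)r$. Choose $r$ and then $w$ large enough that $\Pr[G]\ge1-\epsilon$ and $\mathbb E|a/r-1/2|\le\epsilon/4$. For any $\mathcal I$ with $|\mathcal I|\le k$,

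$$\Pr[\mathbf S\in\mathcal I\mid G]\le\frac{1/2-\epsilon}{1-\epsilon}\le\frac12-\frac\epsilon2.$$

Some record in $G$ satisfies the same bound. Lemma 6, applied with $\epsilon/2$, gives $f^*_{MIP}(\mathcal I)\ge(3/2-2\epsilon)r$. This proves the bound on $\gamma$.

Finally, fix $\mathcal I$ in advance. The average of the left-hand side of (11) over the $r$ walls is

$$\mathbb E\big[\mathbf 1[\mathbf S\in\mathcal I]\,a/r\big]\le\frac12\Big(\frac12-\epsilon\Big)+\frac\epsilon4=\frac14-\frac\epsilon4.$$

Some wall therefore satisfies (11) with $\epsilon/4$ in place of $\epsilon$. The payoffs defined by that wall alone give a ratio of at least $2-\epsilon/4$. □

## 4. The Gap as a Function of the Budget

### 4.1. The Asymptotic Gap

The bounds of Sections 2 and 3 match, which gives our main result.

**THEOREM 2.** *Fix $\epsilon>0$. As $n\to\infty$, uniformly in $k$ within each range,*

$$\gamma(n,k)=\begin{cases}(1+o(1))\dfrac n{\sqrt{n+b^2}}&\text{if }0\le k\le(\frac14-\epsilon)2^n,\\[3mm]\dfrac32+o(1)&\text{if }(\frac14+\epsilon)2^n\le k\le(\frac12-\epsilon)2^n,\end{cases}$$

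*and*

$$\bar\gamma(n,k)=(1+o(1))\frac n{\max\{\sqrt n,b\}}\qquad\text{if }0\le k\le(\tfrac12-\epsilon)2^n.$$

*Proof.* The value $3/2$ follows from Lemmas 3 and 7(ii). For the other claims, note that $b\le n/2$ for large $n$. If a claim failed along some sequence of pairs $(n,k)$, we could pass to a subsequence on which $b/\sqrt n\to\beta\in[0,\infty]$ and $b/n\to\mu\in[0,1/2]$. It therefore suffices to treat such sequences.

The upper bound on $\gamma$ is given by Lemma 2 if $0<\beta<\infty$, and by Lemma 1 otherwise. The lower bound is given by Lemma 5 if $\beta<\infty$, by Lemma 4 if $\beta=\infty$ and $\mu<1/2$, and by Lemma 7(i) if $\mu=1/2$.

The upper bound on $\bar\gamma$ is Lemma 1. The lower bound is given by Lemma 4 if $\mu<1/2$, and by Lemma 7(ii) if $\mu=1/2$. □

### 4.2. Closing the Gap Completely

The budget that makes the relaxation exact can be found for every $n$, and seeing the payoffs does not reduce it.

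**THEOREM 3.** *For $n\ge2$, the conditions $\gamma(n,k)=1$, $\bar\gamma(n,k)=1$ and $k\ge2^{n-1}-n$ are equivalent.*

*Proof.* Let $\mathcal I$ consist of the $2^{n-1}-n$ subsets that avoid object $1$ and have size at least two. Given a feasible $\boldsymbol x$, build a random packing as follows. Take the subsets of $\mathcal I$ selected by $\boldsymbol x$. Add at most one subset containing object $1$, choosing $S$ with probability $x_S$. Then add the singleton $\{j\}$ for each uncovered $j\ne1$. The constraint for object $j$ shows that this singleton is added with probability at least $x_{\{j\}}$. The expected payoff is thus at least $\boldsymbol v^t\boldsymbol x$, so $\gamma=\bar\gamma=1$ for $k\ge2^{n-1}-n$.

For the converse, the non-empty proper subsets form $2^{n-1}-1$ complementary pairs. Choose a representative $S$ of each pair and a number $\xi(S)$ with $|\xi(S)|<1/(2n)$, so that these numbers and $1$ are linearly independent over $\mathbb Q$. Put $\xi(\mathcal N\setminus S)=-\xi(S)$ and

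$$v(S)=|S|-\tfrac12+\xi(S)\quad(S\ne\emptyset,\mathcal N),\qquad v(\mathcal N)=0.$$

Each complementary pair has payoff $n-1$. Any other packing of proper subsets misses an object or has at least three members, so its payoff is smaller. Hence $f^*_{IP}=n-1$.

Suppose that $|\mathcal I|<2^{n-1}-n$ and $f^*_{MIP}(\mathcal I)=n-1$. By (2) and LP duality, some $\boldsymbol y\ge0$ has $y(\mathcal N)\le n-1$ and $y(S)\ge v(S)$ for all $S\in\mathcal J$. At least $n$ complementary pairs lie wholly in $\mathcal J$. Let $S_1,\dots,S_n$ represent $n$ of them. Adding the two inequalities of each pair forces $y(\mathcal N)=n-1$ and $y(S_i)=v(S_i)$.

The indicator vectors of $\mathcal N,S_1,\dots,S_n$ satisfy a rational linear relation in which the coefficients $c_i$ of the $S_i$ are not all zero. Applying $\boldsymbol y$ to this relation gives $\sum_ic_i\xi(S_i)\in\mathbb Q$, a contradiction. Thus $\bar\gamma\ge\gamma>1$ for $k<2^{n-1}-n$. □

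Table 1 inverts Theorems 2 and 3. The numbers $c$ and $\rho$ are fixed, and $H$ is the binary entropy function.

| Guaranteed ratio | $\mathcal I$ chosen from the payoffs | $\mathcal I$ fixed in advance |
|---|---|---|
| $c\sqrt n$, $\ 0<c<1$ | $n^{(1/2+o(1))\sqrt{(c^{-2}-1)n}}$ | $n^{(1/2+o(1))\sqrt n/c}$ |
| $\rho>2$ | $2^{(H(1/\rho)+o(1))n}$ | $2^{(H(1/\rho)+o(1))n}$ |
| $3/2<\rho<2$ | $(1/4+o(1))2^n$ | $(1/2+o(1))2^n$ |
| $1<\rho<3/2$ | $(1/2+o(1))2^n$ | $(1/2+o(1))2^n$ |
| $1$ | $2^{n-1}-n$ | $2^{n-1}-n$ |

**Table 1** The least number of binary variables that guarantees a given ratio for all payoffs

## 5. Conclusion

We have determined the asymptotic worst-case gap of the MIP relaxation of the CSPP for all budgets outside two windows of width $o(2^n)$, and the exact budget at which the gap closes. The way the gap falls inside these windows, which lie around $2^{n-2}$ and just below $2^{n-1}$, remains open.

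Our results concern arbitrary non-negative payoffs and integrality constraints on the original subset variables. In this setting, polynomially many binary variables give no asymptotic improvement on the worst-case LP guarantee. Any constant-factor improvement for budgets of practical size must therefore use the structure of the payoffs, such as that of the spectrum auctions in [11].
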